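# The Exact Cost of Tuning Stochastic Approximation by Noisy Function Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well the stochastic approximation (SA) algorithm with the noisy gradient direction can perform when its step sizes are computed from noisy function values alone. The cost $S_N$ is the sum of the first $N$ optimality gaps. The objective function may be nonconvex. It has a Lipschitz, dissipative gradient and a unique nondegenerate global minimizer. The two noise sequences are i.i.d., independent of each other and regular, for example Gaussian. Let $R^*\log N$ be the asymptotic cost of the best harmonic step size sequence near the minimizer. We prove that every rule satisfies $\liminf S_N/\log N\ge R^*$ almost surely. Every rule whose cost is subpolynomial on all isotropic quadratics satisfies $\limsup S_N/\log N\ge 2R^*$ almost surely, on every problem. Both constants are exact: a single rule with no input parameters attains them on every problem, in every dimension. Its iterates are asymptotically normal around the global minimizer, with the covariance of the best harmonic sequence.

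**Key words.** stochastic approximation, noisy function, adaptive step size, lower bound, restarts, global optimization

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is smooth and possibly nonconvex, with gradient $g$, unique solution $x^*$ and optimal value $f^*$. At an iterate $x_k$ one measures

$$F_k=f(x_k)+\xi_k,\qquad G_k=g(x_k)+\varepsilon_k,\tag{2}$$

where $\xi_k$ and $\varepsilon_k$ are random errors. The SA algorithm of Robbins and Monro [2] is

$$x_{k+1}=x_k-a_kG_k,\qquad k=0,1,2,\dots\tag{3}$$

Harmonic steps $a_k=a/(k+1)$ give an error of order $1/k$ if the gain $a$ exceeds a threshold. Both the threshold and the best gain depend on the unknown Hessian at $x^*$.

Many methods choose the steps from the data. Kesten [5] and Delyon and Juditsky [6] use sign changes of successive gradients. Venter [7] and Lai and Robbins [8] estimate the best gain from gradient measurements in dimension one. Matrix gains [9] and averaging [10] are efficient in higher dimensions, but they go beyond the iteration (3).

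Kresoja, Lužanin and Stojkovska [1] proposed to let the function values choose the step. Their scheme compares $F_k$ with the mean of the preceding values and selects a large step, a zero step or a classical step. They proved almost sure (a.s.) convergence, reported good numerical performance, and suggested variants with changing windows and thresholds. All these schemes have the form

$$a_k=\psi_k(U,F_0,\dots,F_k)\ge0,\tag{4}$$

where the functions $\psi_k$ are measurable and $U$ is a random seed independent of the noise. We call (4) a *rule*. In this paper we find the best possible asymptotic performance of a rule.

Following Lai and Robbins [8], we measure performance by the *cost*

$$S_N=\sum_{k=0}^{N-1}\Delta_k,\qquad \Delta_k=\Delta(x_k),\qquad \Delta(x)=f(x)-f^*.\tag{5}$$

Near $x^*$, the best harmonic sequence has cost asymptotic to $R^*\log N$, with an explicit constant $R^*$. We assume a Lipschitz, dissipative gradient, a nondegenerate minimizer, and regular, mutually independent i.i.d. noise sequences; see A1–A3 below. For $x_0\ne x^*$ we prove the following.

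- No rule beats the best harmonic sequence, even a rule designed for the given $f$: $\liminf S_N/\log N\ge R^*$ a.s. (Theorem 4.1).
- Not knowing $f$ costs a factor of two. If a rule has subpolynomial cost on all isotropic quadratics, then $\limsup S_N/\log N\ge2R^*$ a.s. on every problem. Moreover, such a rule can have logarithmic cost only if its error returns to the level $k^{-o(1)}$ infinitely often. In this sense restarts are necessary (Theorem 4.2).
- One rule attains both constants on every problem, whatever other local minimizers $f$ has. For this rule $S_N/\log N\to R^*$ in probability (Theorem 3.1).

The factor two is specific to function values. In dimension one, the gradient-based schemes of [8] attain $R^*$ as an almost sure limit. The reason for the difference is that a square summable error sequence cannot be detected with certainty in noisy function values. A rule therefore cannot tell the optimal decay $1/k$ from the decay $k^{-3/4}$ produced by too small a gain. To rule out the latter it must give up its accuracy, and regaining that accuracy costs $R^*\log N$ a second time.

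The closest lower bounds concern predetermined steps. Ge et al. [11] gave least squares problems on which every such sequence misses the minimax rate infinitely often, by nearly the condition number. Worst-case bounds over function classes are given in [12, 13, 14]. Particular adaptive rules are analyzed in a high-dimensional limit in [15]. The bounds below allow arbitrary feedback of the form (4), hold almost surely on each problem, and have exact constants.

Several ideas in the proofs are classical. We use the absolute continuity argument of Kabanov, Liptser and Shiryaev [16] and the Riccati recursion for exponential criteria [17]. Deriving a lower bound from good behaviour on a family of problems goes back to [18], and sparse forced exploration to [19].

Section 2 states the assumptions. Section 3 presents the algorithm and its convergence analysis. The lower bounds are proved in Section 4, and Section 5 concludes the paper.

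## 2 Preliminaries

A *problem* consists of a function $f$, a noise distribution and a starting point $x_0\neq x^*$ satisfying the following assumptions.

**A1** The gradient $g$ is Lipschitz continuous, and there are $\mu,C>0$ such that $(x-x^*)^Tg(x)\ge\mu\|x-x^*\|^2-C$ for all $x$.

**A2** The point $x^*$ is the unique global minimizer of $f$, and $g(x)=H(x-x^*)+O(\|x-x^*\|^2)$ near $x^*$, with $H$ symmetric positive definite.

**A3** The variables $\xi_0,\varepsilon_0,\xi_1,\varepsilon_1,\dots$ are independent. The $\xi_k$ are identically distributed, with mean zero and finite variance. The $\varepsilon_k$ are identically distributed, and $Ee^{u^T\varepsilon_k}\le e^{\nu\|u\|^2/2}$ for some $\nu$ and all $u$. Both have positive continuous densities, and the joint density $\pi$ of $(\xi_k,\varepsilon_k)$ satisfies

$$\int\frac{\pi(w-h)^2}{\pi(w)}\,dw\le1+C\|h\|^2\qquad\text{for }\|h\|\le1.\tag{6}$$

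Assumptions A1 and A2 allow any number of other stationary points. Assumption A3 holds for nondegenerate Gaussian noise, which is the noise used in the experiments of [1].

The letters $c,C$ denote positive constants that may change from line to line. We choose coordinates so that $x^*=0$ and $H=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$, with $\lambda_1\le\dots\le\lambda_n$. Put $r(x)=g(x)-Hx$. Then, for all $x$,

$$c\|x\|^2\le\Delta(x)\le C\|x\|^2,\qquad\|r(x)\|\le C\|x\|^2,\qquad|\Delta(x)-\tfrac12x^THx|\le C\|x\|^3.\tag{7}$$

These bounds follow from A2 near the origin, from compactness on annuli, and from A1 at infinity.

By (6), a shift by $h$ changes the noise distribution by $O(\|h\|)$ in total variation. Hence every coordinate of $\varepsilon_k$ has a bounded density.

Let $\Gamma$ be the covariance matrix of $\varepsilon_k$, and let $v_i=\lambda_i\Gamma_{ii}/2$. Define

$$R(a)=\sum_{i=1}^n\frac{v_ia^2}{2a\lambda_i-1}\quad\text{for }a>\frac1{2\lambda_1},\qquad R^*=\min_aR(a)=R(a^*),\tag{8}$$

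with $R(a)=\infty$ for smaller $a>0$. The minimizer $a^*$ is unique by strict convexity.

When the steps are $a/(k+1)$ with $2a\lambda_1>1$ and the iterates converge to $x^*$, classical theory gives asymptotic normality and $S_N/\log N\to R(a)$, see [3, 4, 8]. For $a=a^*$ the limiting covariance is

$$V^*_{il}=\frac{(a^*)^2\,\Gamma_{il}}{a^*(\lambda_i+\lambda_l)-1}.$$

The versions of these facts that we need are proved in Lemma 3.2.

Put $b_i=2\lambda_i-1/a^*>0$ and $\gamma_i=v_i/b_i^2$. The equation $R'(a^*)=0$ gives

$$\sum_i\gamma_i=R^*,\qquad\sum_i\gamma_i\lambda_i=\sum_i\gamma_ib_i=R^*/a^*.\tag{9}$$

A nondecreasing sequence is *subpolynomial* if it is $O(N^s)$ for every $s>0$. For a given noise distribution and starting point, a rule is *self-tuning* if $S_N$ is a.s. subpolynomial whenever $f$ is a quadratic with Hessian $\lambda I$, $\lambda>0$. This is a weak requirement, since logarithmic cost is achievable on these problems.

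## 3 A Self-Tuning Stochastic Approximation Algorithm

### 3.1 The Step Size Rule and the Algorithm

The rule works in stages. In stage $j$ we write

$$B=2^{j^2},\qquad M=2^{j^3},$$

and use the following operations.

- A *reading* takes $M^3$ zero steps and averages the function values observed at these iterations.
- A *probe* takes $j^5$ steps of size $1/j$, then one step of size $1$, and then a reading.
- A *run with gain $a$* takes the steps $a/B,\ a/(B+1),\dots$. It has reached *index $t$* when its next step would be $a/t$.

Given a number $\varphi$, a *reset* makes probes until one has reading at most $\varphi+3B^{-2}$, or until $M$ probes have been made.

**ALGORITHM 1** *Restarted Harmonic Stochastic Approximation*

**Step 0.** Initialization. Set $j=1$.

**Step 1.** Survey. Make $M$ probes, and let $\varphi$ be their smallest reading.

**Step 2.** Gain selection. For each $a\in\{1/j,2/j,\dots,j\}$, perform $B$ trials. A trial consists of a reset, a run with gain $a$ up to index $j^3B$, and a final reading. Let $\hat a_j$ be a gain with the smallest mean final reading.

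**Step 3.** Descent. Draw $U_j$ uniformly from $\{1,\dots,j\}$. Make a reset, followed by a run with gain $\hat a_j$ of

$$N_j=\lceil\exp(2^{\,j^4+U_j})\rceil$$

steps. Set $j=j+1$ and go to Step 1.

Algorithm 1 is a rule of the form (4). It never sees an iterate or a gradient, and it does not know $n$. Its purpose is to show that the lower bounds are exact. The stage lengths are chosen to simplify the proof and are far too large for computation.

### 3.2 Properties of the Stages

We write $z_t$, $t\ge B$, for the iterate at index $t$ of a run, and we number the noise by the same index. We compare $z_t$ with the linear recursion

$$y_{t+1}=(I-aH/t)y_t-(a/t)\varepsilon_t,\qquad y_B=0.$$

The difference $e_t=z_t-y_t$ satisfies

$$e_{t+1}=(I-aH/t)e_t-(a/t)r(z_t).\tag{10}$$

The first lemma treats the short runs of Step 2. Define

$$R_j(a)=\sum_iv_ia^2\int_{j^{-3}}^1u^{2a\lambda_i-2}\,du.$$

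**Lemma 3.1** *Let $T=j^3B$. As $j\to\infty$, uniformly over $0<a\le j$ and starting points with $\Delta(z_B)\le6B^{-2}$,*

$$E[T\Delta(z_T)]=R_j(a)+o(1),\qquad E[(T\Delta(z_T))^2]\le B^{o(1)}.$$

**Proof.** The sum of the steps is $O(j\log j)=o(\log B)$. The partial sums of $(a/t)\varepsilon_t$ have $L^4$ norm at most $CjB^{-1/2}$. Since $\|g(x)\|\le C\|x\|$, Gronwall's inequality gives $\|z_t\|_{L^4}\le B^{-1/2+o(1)}$ for $t\le T$. With (7), this proves the second claim.

By (10) and (7), $\|e_T\|_{L^2}\le B^{-1+o(1)}$. Therefore

$$E|\Delta(z_T)-\tfrac12y_T^THy_T|\le B^{-3/2+o(1)}.$$

Finally,

$$T\,E[\tfrac12y_T^THy_T]=\sum_iv_iT\sum_{t=B}^{T-1}\frac{a^2}{t^2}\prod_{t<s<T}\Big(1-\frac{a\lambda_i}s\Big)^2=R_j(a)\big(1+O(j^2/B)\big),$$

and $R_j(a)\le Cj^5$. ∎

The next lemma treats the long run of Step 3.

**Lemma 3.2** *There are a compact neighbourhood $J$ of $a^*$ and a constant $\kappa>0$ such that the following holds for $a\in J$, large $B$, and $\Delta(z_B)\le6B^{-2}$.*

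*(i) With probability at least $1-CB^{-\kappa}$, for all $t\ge B$,*

$$\Big|\sum_{s=B}^{t-1}\Delta(z_s)-R(a)\log t\Big|\le C\big(B^2+(\log t)^{7/8}\big).$$

*(ii) If $a\to a^*$, $B\to\infty$ and $t/B\to\infty$, then $\sqrt t\,z_t$ converges in distribution to $\mathcal N(0,V^*)$, for any choice of such starting points.*

**Proof.** Choose $J$, $\kappa\in(0,1/2)$ and a small ball around the origin so that

$$a\big(\lambda_1-\|r(x)\|/\|x\|\big)\ge\tfrac12+\kappa$$

for $a\in J$ and $x\ne0$ in the ball. Modify the run by replacing $r$ with zero outside the ball. With $q_t=1-(\frac12+\kappa)/t$, the modified run satisfies

$$E\|z_{t+1}\|^2\le q_t^2E\|z_t\|^2+Ct^{-2},$$

$$E\|z_{t+1}\|^4\le q_t^4E\|z_t\|^4+Ct^{-2}E\|z_t\|^2+Ct^{-4}.$$

By induction, $E\|z_t\|^2\le C/t$ and $E\|z_t\|^4\le C/t^2$. The modified run therefore leaves the ball with probability at most $\sum_{t\ge B}C/t^2\le C/B$. Otherwise it equals the true run, so it suffices to treat the modified one.

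From (10), $\|e_{t+1}\|_{L^2}\le q_t\|e_t\|_{L^2}+Ct^{-2}$. Hence

$$\|e_t\|_{L^2}\le Ct^{-1/2-\kappa},\qquad E|\Delta(z_t)-\tfrac12y_t^THy_t|\le Ct^{-1-\kappa}.\tag{11}$$

Thus, except with probability $CB^{-\kappa}$, the sum in (i) differs from $Y_t=\sum_{s=B}^{t-1}\frac12y_s^THy_s$ by at most $1$ for all $t$.

The covariance recursion for $y_t$ gives

$$t\,E[y_{t,i}y_{t,l}]=\frac{a^2\Gamma_{il}}{a(\lambda_i+\lambda_l)-1}+O\big((B/t)^{2\kappa}\big).\tag{12}$$

So $EY_t=R(a)\log(t/B)+O(1)$. For $s\le t$,

$$\mathrm{Cov}(y_{s,i}^2,y_{t,i}^2)=\mathrm{Var}(y_{s,i}^2)\prod_{u=s}^{t-1}(1-a\lambda_i/u)^2\le Cs^{-2}(s/t)^{1+2\kappa},$$

and so $\mathrm{Var}\,Y_t\le C\log t$.

At $t_m=\lceil e^{m^2}\rceil$, Chebyshev's inequality gives $P(|Y_{t_m}-EY_{t_m}|>m^{7/4})\le Cm^{-3/2}$. Summing over $m\ge B$ and using the monotonicity of $Y_t$ proves (i).

The vector $\sqrt t\,y_t$ is a weighted sum of the i.i.d. vectors $\varepsilon_s$, with weights of norm $O(t^{-\kappa})$. Claim (ii) follows from Lindeberg's theorem, (12) and (11). ∎

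We call the part of a stage before its last run the *preparation*.

**Lemma 3.3** *For large $j$, the preparation of stage $j$ has at most $M^6$ iterations. Except on an event whose probability is summable in $j$, its cost is at most $CM^9$, it ends at a point with $\Delta\le6B^{-2}$, and $|\hat a_j-a^*|$ is bounded by a deterministic sequence tending to zero.*

**Proof.** For large $j$, the first $j$ stages contain at most $M^2$ potential probes, runs and readings, counting the probes that a reset may skip. In the preparation, each of these has at most $2M^3$ iterations. This proves the first claim.

*Cost.* By A1, a sufficiently small step $a$ from $x$ leads to a point $x'$ with

$$E\|x'\|^2\le(1-\mu a)\|x\|^2+Ca.$$

After a prescribed sequence of such steps with sum $\theta$, the second moment is at most $e^{-\mu\theta}\|x\|^2+C$. A unit step gives at most $C(1+\|x\|^2)$.

So, for large $j$, each operation raises the conditional mean of $\|x\|^2$ by at most $C$, at its end and at all intermediate times. The finitely many early stages have bounded lengths and bounded steps. Hence $E\|x\|^2\le CM^2$ at each position of each potential operation.

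By Markov's inequality, the sum of $\|x_k\|^2$ over the preparation is at most $M^9$, except with probability $C/M$. With (7), this bounds the cost.

*Readings.* By Chebyshev's inequality, all readings of the stage are accurate to within $B^{-2}$, except with probability $CM^2B^4/M^3$. This is summable.

*Probes.* Suppose that a probe starts with $\|x\|^2\le M^9$. Since $M^9\le e^{\mu j^4}$ for large $j$, its small steps end in a fixed ball with probability at least $1/2$. The density of $\varepsilon_k$ is bounded below on compact sets. So the probe ends in $\{\Delta\le B^{-2}\}$ with probability at least $cB^{-n}$.

The probability that $M=B^j$ consecutive probes all start with $\|x\|^2\le M^9$ and all miss this set is at most $\exp(-cB^{j-n})$. This remains summable after a union bound over the survey and all resets.

Outside these exceptional events, $f^*-B^{-2}\le\varphi\le f^*+2B^{-2}$. A probe ending with $\Delta\le B^{-2}$ then passes the test of a reset, and every probe that passes has $\Delta\le6B^{-2}$. Hence every reset ends with $\Delta\le6B^{-2}$.

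*The gain.* Let $T=j^3B$ and fix $a$ in the grid. For each trial whose reset ends with $\Delta\le6B^{-2}$, take $T\Delta(z_T)$ minus its conditional mean at the start of the run. For other trials take zero. By Lemma 3.1, these are $B$ martingale differences with variances at most $B^{o(1)}$. Their average exceeds $B^{-1/4}$ in absolute value with probability at most $B^{-1/2+o(1)}$.

There are $j^2$ grid points, and $TB^{-2}\to0$. So, outside a further event of summable probability, $T$ times the excess of the mean final reading over $f^*$ equals $R_j(a)+o(1)$, uniformly on the grid. Since $R_j\le R$, it follows that

$$R_j(\hat a_j)\le R^*+o(1),\tag{13}$$

with a deterministic $o(1)$.

It remains to show that any sequence of grid points satisfying (13) tends to $a^*$. For $1/j\le a\le1/(12\lambda_n)$ we have $R_j(a)\ge cj^{1/2}$. For $a\ge1/\lambda_1$ and $j\ge2$ we have $R_j(a)\ge\frac78R(a)$, which tends to infinity with $a$. So the sequence stays in a compact subset of $(0,\infty)$.

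The continuous functions $R_m$ increase to $R$. A limit point $\bar a$ satisfies $R_m(\bar a)\le R^*$ for every $m$, by (13). Therefore $\bar a=a^*$. ∎

### 3.3 Convergence Analysis

**Theorem 3.1** *Assume that A1–A3 hold, and let $\{x_k\}$ be generated by Algorithm 1. Then*

$$\liminf_{N\to\infty}\frac{S_N}{\log N}=R^*\quad\text{and}\quad\limsup_{N\to\infty}\frac{S_N}{\log N}=2R^*\qquad\text{a.s.}$$

*Moreover, $S_N/\log N\to R^*$ in probability, and $\sqrt N(x_N-x^*)$ converges in distribution to $\mathcal N(0,V^*)$.*

**Proof.** Let $T_j$ be the number of iterations in the first $j$ stages. For large $j$ we have $N_j\le T_j\le2N_j$. Hence

$$\log T_{j-1}=o(\log T_j),\qquad 2^{9j^3}=o(\log T_{j-1}).$$

By the Borel–Cantelli lemma, almost surely the conclusions of Lemma 3.3 and Lemma 3.2(i) hold in all but finitely many stages. The first $j-1$ stages then cost $(R^*+o(1))\log T_{j-1}$, and the preparation of stage $j$ costs $o(\log T_{j-1})$.

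If iteration $N$ belongs to the last run of stage $j$, its index $t$ satisfies $\log t=\log(N-T_{j-1})+O(j^3)$. If it belongs to the preparation, then $\log(N-T_{j-1})=O(j^3)$. Consequently, for $T_{j-1}<N\le T_j$,

$$S_N=R^*\big(\log T_{j-1}+\log(N-T_{j-1})\big)+o(\log N)\qquad\text{a.s.}\tag{14}$$

The bracket lies between $\log(N/2)$ and $2\log N$. It is asymptotic to $\log N$ along $N=T_j$, and to $2\log N$ along $N=2T_{j-1}$. This proves the almost sure statements.

Fix $\zeta\in(0,1)$. If some $T_i$ lies in $[N^\zeta,N]$, then $i^4+U_i$ lies in a deterministic interval whose length is bounded in terms of $\zeta$. For large $N$ at most one $i$ can qualify, and this $i$ tends to infinity with $N$. The event has probability $O(1/i)\to0$.

So the stage $j$ containing $N$ satisfies $\log T_{j-1}/\log N\to0$ in probability. By (14), $S_N/\log N\to R^*$ in probability.

With probability tending to one, $T_{j-1}\le\sqrt N$ and the conclusions of Lemma 3.3 hold in this stage. Then $x_N$ is the iterate of the last run at an index $t$ with $t/N\to1$ and $t/B\to\infty$. Condition on all the $U_i$ and on the history up to the start of that run. Lemma 3.2(ii) gives the last statement. ∎

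**Remark 3.1** *The iterates of Algorithm 1 converge in probability but not almost surely. This is unavoidable for any rule with $S_N=o(N)$ a.s. on all problems. Suppose that on some problem the iterates stay in a fixed ball with positive probability. Take a smooth, compactly supported cutoff $0\le\chi\le1$ that vanishes near the ball and equals one near a point $z$. Then $(1-\chi)f+\chi\cdot(f^*-1+\|x-z\|^2)$ satisfies A1 and A2. On the event above it produces the same iterates, and its cost is at least $N$.*

## 4 Lower Bounds

### 4.1 The Blind Process

Given a rule, the *blind process* is obtained by replacing $F_k$ with $f^*+\xi_k$ and $G_k$ with $Hx_k+\varepsilon_k$. We also use the variant in which the replacement starts at $k=1$. In both cases the whole step size sequence is independent of $\{\varepsilon_k\}$, so we may condition on it and treat it as predetermined.

Let $P$ and $Q$ be the laws of the iterates and steps in the true and the blind process. Under both laws, $\Delta_k$ denotes $\Delta(x_k)$. Put $h_k=(\Delta_k,r(x_k))$, except that $h_0=0$ in the variant. By (7), $\Delta_k\le\|h_k\|\le C\Delta_k$ for $k\ge1$.

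**Lemma 4.1** *(i) Let $\mathcal E$ be an event determined by the first $T$ iterations, on which $\sum_{k<T}\|h_k\|^2\le1$. Then $P(\mathcal E)\le C\,Q(\mathcal E)^{1/2}$.*

*(ii) The laws $P$ and $Q$ have the same null sets inside the event $\{\sum_k\Delta_k^2<\infty\}$.*

**Proof.** The true process is the blind process driven by the shifted noise $w_k=(\xi_k,\varepsilon_k)+h_k$. The shift $h_k$ is determined by $U,w_0,\dots,w_{k-1}$. Regard $P$ and $Q$ as laws of $(U,w_0,w_1,\dots)$. Their likelihood ratio after $T$ iterations is

$$Z_T=\prod_{k<T}(1+X_k),\qquad1+X_k=\frac{\pi(w_k-h_k)}{\pi(w_k)}>0.$$

Under $Q$, the $X_k$ are martingale differences. By (6), their conditional variances are at most $C\|h_k\|^2$ whenever $\|h_k\|\le1$.

Let $\tau_m$ be the first $k\ge m$ with $\sum_{l=m}^k\|h_l\|^2>1$. Conditionally on the first $m$ iterations, the martingale $Z_{T\wedge\tau_m}/Z_m$, $T\ge m$, has second moment at most $e^C$. Taking $m=0$ and applying the Cauchy–Schwarz inequality gives (i).

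The same bound shows that $Z_{T\wedge\tau_m}$ converges in $L^1(Q)$. Hence $P$ has density $Z_\infty$ with respect to $Q$ on $\{\tau_m=\infty\}$. On this event the series $\sum X_k$ and $\sum X_k^2$ converge $Q$-a.s., so $Z_\infty>0$. The union of these events over $m$ is the event in (ii). ∎

### 4.2 Properties of Predetermined Step Size Sequences

Fix numbers $a_0,\dots,a_{T-1}\ge0$ and $\lambda>0$, and a coordinate $i$. Consider the scalar recursion

$$y_1=\text{const}-a_0\varepsilon_{0,i},\qquad y_{k+1}=(1-\lambda a_k)y_k-a_k\varepsilon_{k,i},\quad k\ge1.\tag{15}$$

The variance of $y_k$ is $\Gamma_{ii}u_k(\lambda)$, where

$$u_k(\lambda)=\sum_{l<k}a_l^2\prod_{l<s<k}(1-\lambda a_s)^2.$$

For $\beta>0$ define $p_k=p_k(\lambda)$ and $\ell_k=\ell_k(\lambda)$ backwards by

$$p_T=1,\qquad p_k=1+\frac{(1-\lambda a_k)^2p_{k+1}}{1+\beta a_k^2p_{k+1}},\qquad\ell_k=\frac1\beta\log(1+\beta a_k^2p_{k+1}),\tag{16}$$

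and put $L(\lambda)=\sum_{k<T}\ell_k(\lambda)$.

Let $D$ be the matrix of the linear part of the map from the noise to $(y_1,\dots,y_T)$. Eliminate the variables of the quadratic form $\|w\|^2+\beta\|Dw\|^2$ from last to first. The pivots are $1+\beta a_k^2p_{k+1}$. Therefore

$$e^{\beta L(\lambda)}=\det(I+\beta D^TD)\ge1+\beta\sum_{k=1}^Tu_k(\lambda).\tag{17}$$

**Lemma 4.2** *For every $\kappa\in(0,1)$ there is a constant $K$, depending only on $\kappa$ and the noise, such that for all steps, all $\lambda,\beta>0$ and all real $z$,*

$$\Pr\Big(\sum_{k=1}^Ty_k^2\le z\Big)\le\exp\Big(\frac\beta K\big(z-\kappa\Gamma_{ii}L(\lambda)\big)\Big).$$

**Proof.** Write $X=\varepsilon_{0,i}$ and $\sigma^2=\Gamma_{ii}$. We first show that, for all sufficiently large $K$,

$$Ee^{-s(m+X)^2}\le(1+Ks)^{-\kappa\sigma^2/K}\exp\Big(-\frac{sm^2}{1+Ks}\Big),\qquad s\ge0,\ m\in\mathbb R.\tag{18}$$

Let $\phi(u,s)=\log Ee^{uX-sX^2}$. The derivative $\partial_s\phi$ is continuous for $s\ge0$ and equals $-\sigma^2$ at the origin. So there is $s_0>0$ such that $\phi(u,s)\le\nu u^2/2-\kappa\sigma^2s$ for $|u|,s\le s_0$.

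For $|u|>s_0\ge s$ we have $\phi(u,s)\le\nu u^2/2$ and $s\le u^2/s_0$. Taking $u=-2sm$, we obtain in both cases

$$\log Ee^{-s(m+X)^2}\le-sm^2(1-C_0s)-\kappa\sigma^2s,\qquad C_0=2\nu+4\sigma^2/s_0.$$

This gives (18) for $s\le s_1=\min\{s_0,1/(2C_0)\}$ and $K\ge2C_0$.

For $s\ge s_1$, the left side of (18) is at most $(1+s)^{-c}$, because $X$ has a bounded density. It is also at most $\exp(-sm^2/(1+2\nu s))$. To see this, use $(m+X)^2\ge2t(m+X)-t^2$ with $t=m/(1+2\nu s)$, and apply A3. The geometric mean of these two bounds implies (18) for large $K$, uniformly in $s\ge s_1$.

Now apply (18) with $s=\beta a_k^2p_{k+1}/K$. Backward induction gives, for $k\ge1$,

$$E\Big[\exp\Big(-\frac\beta K\sum_{l=k}^Ty_l^2\Big)\,\Big|\,y_k\Big]\le\exp\Big(-\frac\beta K\Big(p_ky_k^2+\kappa\sigma^2\sum_{l=k}^{T-1}\ell_l\Big)\Big).$$

Apply (18) once more for $y_1$, drop the remaining quadratic term, and use Markov's inequality. ∎

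The next lemma is deterministic. It produces the constant $R^*$. Write

$$\bar\ell_k=\sum_iv_i\ell_k(\lambda_i),\qquad\bar L=\sum_{k<T}\bar\ell_k=\sum_iv_iL(\lambda_i).$$

**Lemma 4.3** *For every $\rho\in(0,R^*)$ there are $\alpha,\beta,\zeta>0$ with the following properties.*

*(i) If $T$ is large and $a_k\ge T^{-\zeta}$ for some $k\le T/2$, then $\bar L\ge\rho\log T$.*

*(ii) If $a_k\le\alpha$ for $m\le k<T$, then $\sum_{k=m}^{T-1}a_k\le C(\bar L+\log(T+1))$.*

**Proof.** Choose $\omega,\zeta>0$ with $(1-7\zeta)R^*\ge(1+\omega)\rho$. Define

$$\Phi_k=\sum_i\gamma_i\log p_k(\lambda_i)\ge0.$$

We claim that, for suitable $\alpha,\beta,c>0$,

$$\Phi_{k+1}-\Phi_k+c\Big(a_k+\sum_i\frac1{p_k(\lambda_i)}\Big)\le(1+\omega)\bar\ell_k\qquad\text{whenever }a_k\le\alpha.\tag{19}$$

Fix $i$, and let $a=a_k\le1/(2\lambda_n)$. By (16), $p_k-1=(1-\lambda_ia)^2p_{k+1}e^{-\beta\ell_k}$. Hence

$$\log\frac{p_{k+1}}{p_k}\le\beta\ell_k+2\lambda_ia+Ca^2-\frac1{p_k}.$$

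Since $u/(1+u)\le\log(1+u)$, we also have $a^2p_k\le a^2+\ell_k$. For $t>1$, the inequality between arithmetic and geometric means then gives

$$2tb_ia\le\frac1{tp_k}+t^3b_i^2(a^2+\ell_k).$$

Combining the two estimates,

$$\log\frac{p_{k+1}}{p_k}+\frac{1-1/t}{p_k}\le(\beta+t^3b_i^2)\ell_k+2(\lambda_i-tb_i)a+Ca^2.$$

Multiply by $\gamma_i$ and sum over $i$. By (9), the terms linear in $a$ add up to $-2(t-1)aR^*/a^*$. Choose $t$ and $\beta$ so that $t^3+\beta/b_i^2\le1+\omega$ for all $i$. Then choose $\alpha\le1/(2\lambda_n)$ so that half of the linear term absorbs $Ca^2$. This proves (19).

Under the hypothesis of (ii), $p_k\le1+p_{k+1}$ for $k\ge m$. So $\Phi_m\le R^*\log(T+1)$, and summing (19) proves (ii).

For (i), we may assume $\bar L\le R^*\log T$ and $T^{-\zeta}\le\alpha$. Call a step *large* if $a_k\ge T^{-\zeta}$. A large step has $\bar\ell_k\ge cT^{-2\zeta}$, so there are $O(T^{2\zeta}\log T)$ large steps. One of them occurs by time $T/2$. Hence some large step, at time $k_0$, is followed by a block of at least $T^{1-3\zeta}$ steps that are not large.

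From $\beta a_{k_0}^2p_{k_0+1}\le e^{\beta\ell_{k_0}}$ and $\beta\gamma_i\le\omega v_i$ we get

$$\Phi_{k_0+1}\le\omega\bar\ell_{k_0}+2\zeta R^*\log T+C.$$

Sum (19) along the block. For every $k$ in the block or immediately after it,

$$\Phi_k+c\sum_{k_0<l<k}\sum_i\frac1{p_l(\lambda_i)}\le(1+\omega)\bar L+2\zeta R^*\log T+C.\tag{20}$$

The right side is $O(\log T)$. Taking the whole block in (20), we find an index $k$ in it with $\sum_i1/p_k(\lambda_i)\le CT^{3\zeta-1}\log T$. For this index and large $T$, (9) gives $\Phi_k\ge(1-4\zeta)R^*\log T$.

Applying (20) at this index yields $(1+\omega)\bar L\ge(1-7\zeta)R^*\log T$. ∎

The last lemma of this subsection is the source of the factor two. A polynomially decaying sequence that works well on one problem fails on a flatter one, and the failure is too small to be detected.

**Lemma 4.4** *Let $\{a_k\}$ be a nonnegative deterministic sequence with $a_k=O(k^{-\eta})$ for some $\eta>0$, and let $x_0\ne0$. Suppose that the recursion $x_{k+1}=(I-a_kH)x_k-a_k\varepsilon_k$ satisfies $\sum_{k\le T}\|x_k\|^2=O(\log T)$ with positive probability. Then there is a rational $\lambda>0$ such that, for*

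$$\tilde x_{k+1}=(1-\lambda a_k)\tilde x_k-a_k\varepsilon_k,\qquad\tilde x_0=x_0,$$

*almost surely $\sum_k\|\tilde x_k\|^4<\infty$ and $\sum_{k\le T}\|\tilde x_k\|^2$ is not subpolynomial.*

**Proof.** There are $C_0,q>0$ such that $\Pr(\sum_{k\le T}\|x_k\|^2\le C_0\log T)\ge q$ for all $T\ge2$. Lemma 4.2 with $\kappa=1/2$ gives

$$L(\lambda_i)\le C_1(\log T+1/\beta)\qquad\text{for all }i\text{ and all }\beta>0,\tag{21}$$

with $C_1$ independent of $\beta$.

Put $\theta_k=\sum_{l<k}a_l$. By Lemma 4.3(ii) and summation over dyadic blocks,

$$\theta_k\le C_2\log k\quad(k\ge2),\qquad\sum_{l\ge k}a_l^2=O(k^{-\eta}\log k).\tag{22}$$

By (17) and (21), with $\beta$ arbitrarily small, $\sum_{k\le T}u_k(\lambda_1)$ is subpolynomial.

For $\lambda\ge0$ define

$$W_k(\lambda)=\sum_{l<k}a_l^2e^{-2\lambda(\theta_k-\theta_{l+1})}.$$

Not all steps are zero, since $x_0\ne0$. Hence $W_k(\lambda)\ge ce^{-2\lambda\theta_k}$ for large $k$.

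As $\sum a_l^2<\infty$, the ratio $u_k(\lambda)/W_k(\lambda)$ lies between two positive constants for fixed $\lambda$ and large $k$. This remains true if some factors $1-\lambda a_s$ vanish. Indeed, the last such factor removes finitely many terms, and their counterparts in $W_k$ are bounded by a constant times the term $l=s$.

In particular, $Te^{-2\lambda_1\theta_T}$ is $O(T^s)$ for every $s>0$. So $\theta_k\ge c_2\log k$ for large $k$, with $c_2>0$. Split the sum defining $W_k$ at $l=k^{c_2/(2C_2)}$. In the early terms, $\theta_k-\theta_{l+1}\ge(c_2/3)\log k$ for large $k$. The late terms are controlled by (22). Thus, for every $\lambda>0$, there is $s(\lambda)>0$ with

$$W_k(\lambda)=O(k^{-s(\lambda)}).\tag{23}$$

Now consider the growth exponent

$$\chi(\lambda)=\limsup_{T\to\infty}\frac{\log\sum_{k\le T}W_k(\lambda)}{\log T}.$$

It is nonnegative and nonincreasing. By the first bound in (22), it is Lipschitz continuous with constant $2C_2$. Also $\chi(0)=1$ and $\chi(\lambda_1)=0$.

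Let $\lambda_0>0$ be the smallest zero of $\chi$, and put $s=s(\lambda_0/2)$. Choose a rational $\lambda\in(\lambda_0/2,\lambda_0)$ with $0<\chi(\lambda)<s$. Since $W_k$ is nonincreasing in $\lambda$, (23) gives

$$\sum_kW_k(\lambda)^2\le C\sum_kk^{-s}W_k(\lambda)<\infty.$$

For large $k$ we have $E\|\tilde x_k\|^4\le C(u_k(\lambda)+e^{-2\lambda\theta_k})^2\le CW_k(\lambda)^2$. This proves the first claim.

Along a subsequence, $\sum_{k\le T}u_k(\lambda)\ge T^{\chi(\lambda)/2}$. Apply Lemma 4.2 to one coordinate, with $z=T^{\chi(\lambda)/4}$ and $\beta=1/z$. By (17), along this subsequence,

$$\Pr\Big(\sum_{k\le T}\|\tilde x_k\|^2\le z\Big)\le C(1+z)^{-c}\to0.$$

This proves the second claim. ∎

### 4.3 Lower Bounds for Adaptive Rules

Let $\mathcal F_k$ be the $\sigma$-algebra generated by $U$ and by $\xi_l,\varepsilon_l$ for $l<k$. If $\tau$ is a stopping time, then conditionally on $\mathcal F_\tau$ the process after $\tau$ is again generated by a rule, started at $x_\tau$. This lets us apply the following estimate repeatedly.

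**Lemma 4.5** *For every $\rho\in(0,R^*)$ there are $\eta>0$ and $T_0$ such that, for every $T\ge T_0$, every rule, and every starting point with $\Delta_0\ge T^{-\eta}$,*

$$P(S_T\le\rho\log T)\le T^{-\eta}.$$

**Proof.** Choose $\rho_1<R^*$ and $\kappa<1$ with $\kappa\rho_1>\rho$. Take $\beta,\zeta$ from Lemma 4.3 for $\rho_1$, and $K$ from Lemma 4.2. Put $s=(\kappa\rho_1-\rho)/\mathrm{tr}\,H$. These constants do not depend on $\eta$, which will be taken small. Throughout, $T$ is large.

Call a time $k$ *high* if $\Delta_k\ge T^{-\eta}$. Time $0$ is high. If $S_T\le\rho\log T$, there are at most $\rho T^\eta\log T$ high times before $T$. So one of the first $T^{2\eta}$ high times is followed by $T'=\lfloor T^{1-2\eta}\rfloor$ times that are not high, all of them before $T$.

Successive high times are stopping times. It therefore suffices to show that $P(\mathcal E_0)\le T^{-3\eta}$ for all rules and all high starting points, where

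$$\mathcal E_0=\Big\{\Delta_k<T^{-\eta}\text{ for }1\le k\le T',\quad\sum_{k=1}^{T'}\Delta_k\le\rho\log T\Big\}.$$

Except with probability $1/T$, we have $\|\varepsilon_k\|\le\log T$ for all $k<T$. Suppose that this holds and that $\mathcal E_0$ occurs. By (7), $\|x_0\|\ge cT^{-\eta/2}$ and $\|x_k\|\le C\|x_0\|$ for $k\le T'$. Hence $\|G_k\|\le T^\eta\|x_0\|/2$ for these $k$.

The bound on the cost forces $\|x_k\|\le\|x_0\|/2$ for some $k\le T^{2\eta}$. So $a_k\ge T^{-3\eta}$ for some $k<T^{2\eta}$. Let $\mathcal E$ be the event that $\mathcal E_0$ occurs and such a step exists. We have shown that $P(\mathcal E_0)\le P(\mathcal E)+1/T$.

Use the blind process with replacement starting at $k=1$. On $\mathcal E$,

$$\sum_{k<T'}\|h_k\|^2\le CT^{-\eta}\log T\le1.$$

By Lemma 4.1(i), $P(\mathcal E)\le CQ(\mathcal E)^{1/2}$.

Under $Q$, condition on a step size sequence that contains such an early step. Coordinate $i$ follows (15) with $\lambda=\lambda_i$. For small $\eta$, Lemma 4.3(i) applies with horizon $T'$ and gives $\bar L\ge\rho_1\log T'$.

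Apply Lemma 4.2 to each coordinate, with $z=\kappa\Gamma_{ii}L(\lambda_i)-s\log T$. Except with probability $nT^{-\beta s/K}$,

$$\sum_{k=1}^{T'}\tfrac12x_k^THx_k\ge\kappa\rho_1\log T'-\tfrac12(\kappa\rho_1-\rho)\log T.$$

On $\mathcal E$, the left side is at most $(\rho+o(1))\log T$ by (7). For small $\eta$, the two bounds are incompatible. Therefore

$$P(\mathcal E_0)\le CT^{-\beta s/(2K)}+T^{-1},$$

which is at most $T^{-3\eta}$ when $\eta$ is small enough. ∎

**Theorem 4.1** *Assume that A1–A3 hold and $x_0\ne x^*$. Every rule (4) satisfies*

$$\liminf_{N\to\infty}\frac{S_N}{\log N}\ge R^*\quad\text{a.s.},\qquad\limsup_{k\to\infty}k\,E[f(x_k)-f^*]\ge R^*.$$

**Proof.** Apply Lemma 4.5 with $T=2^m$, $m\to\infty$. The Borel–Cantelli lemma and the monotonicity of $S_N$ give $\liminf S_N/\log N\ge\rho$ a.s., for each $\rho<R^*$. This is the first claim.

Suppose that $kE\Delta_k\le\rho<R^*$ for all $k\ge k_0$. Fatou's lemma applied to $(S_N-S_{k_0})/\log N$ then contradicts the first claim. ∎

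**Remark 4.1** *If $\Gamma=H$, then (8) gives $R^*\ge\lambda_n/(8\lambda_1)$, while the constant attained by averaging is $\frac12\mathrm{tr}(H^{-1}\Gamma)=n/2$. In a fixed dimension, the loss of the last iterate is thus at least proportional to the condition number. The corresponding bound of [11], for predetermined steps in least squares, is smaller by the logarithm of the condition number.*

We can now prove the main result.

**Theorem 4.2** *Assume that A1–A3 hold and $x_0\ne x^*$. Let the rule (4) be self-tuning. Then:*

*(i) almost surely on the event $\{S_N=O(\log N)\}$,*

$$\limsup_{k\to\infty}k^\eta\,(f(x_k)-f^*)=\infty\qquad\text{for every }\eta>0;$$

*(ii) almost surely,*

$$\limsup_{N\to\infty}\frac{S_N}{\log N}\ge2R^*.$$

**Proof.** (i) Suppose not. Then, for some $\eta>0$, with positive probability $S_N=O(\log N)$ and $\Delta_k\le k^{-\eta}$ for all large $k$. Summation over dyadic blocks shows that $\sum\Delta_k^2<\infty$ on this event.

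The steps are also small on this event. The coordinates of $\varepsilon_k$ have bounded densities. So, whenever $a_k>k^{-\eta/4}$,

$$P(\Delta_{k+1}\le k^{-\eta}\mid\mathcal F_k,\xi_k)\le Ck^{-\eta/4}.$$

By the conditional Borel–Cantelli lemma, infinitely many such steps would a.s. give $\Delta_{k+1}>k^{-\eta}$ infinitely often. Hence the event

$$\Big\{S_N=O(\log N),\quad a_k=O(k^{-\eta/4}),\quad\sum_k\Delta_k^2<\infty\Big\}$$

has positive probability under $P$.

By Lemma 4.1(ii), this event also has positive probability for the blind process with replacement starting at $k=0$. In that process the steps are independent of $\{\varepsilon_k\}$. By Fubini's theorem and (7), the blind step size sequence satisfies the hypotheses of Lemma 4.4 with positive probability. There are countably many rationals. So there is one $\lambda>0$ for which the conclusion of that lemma holds with positive probability.

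Consider the problem $\tilde f(x)=f^*+\frac\lambda2\|x\|^2$, with the same noise and starting point. Its blind process gives the rule the same values $f^*+\xi_k$. It therefore has the same step size sequence, and its iterates are the $\tilde x_k$ of Lemma 4.4.

Thus, with positive probability, the blind process for $\tilde f$ has square summable gaps and a cost that is not subpolynomial. By Lemma 4.1(ii), applied to $\tilde f$, the same is true of the true process for $\tilde f$. This contradicts the assumption that the rule is self-tuning.

(ii) Fix $\rho\in(0,R^*)$, and take $\eta$ from Lemma 4.5. Let $\tau_m$ be the first $k\ge2^m$ with $\Delta_k\ge k^{-\eta}$. Apply Lemma 4.5 conditionally on $\mathcal F_{\tau_m}$, with $T=\tau_m$. For large $m$,

$$P\big(\tau_m<\infty,\ S_{2\tau_m}-S_{\tau_m}\le\rho\log\tau_m\big)\le2^{-m\eta}.$$

Almost surely, only finitely many of these events occur.

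If $S_N$ is not $O(\log N)$, there is nothing to prove. Otherwise, by (i), almost surely every $\tau_m$ is finite. Theorem 4.1 gives $S_{\tau_m}\ge\rho\log\tau_m$ for large $m$. Hence

$$S_{2\tau_m}\ge2\rho\log\tau_m\qquad\text{for all large }m.$$

Letting $\rho$ increase to $R^*$ along a sequence completes the proof. ∎

Algorithm 1 is self-tuning by Theorem 3.1. Together, Theorems 3.1 and 4.2 give the following.

**Corollary 4.1** *Assume that A1–A3 hold and $x_0\ne x^*$. The smallest almost sure value of $\limsup S_N/\log N$ over all self-tuning rules is exactly $2R^*$. Algorithm 1 attains it on all such problems simultaneously.*

## 5 Conclusions

We have found the exact asymptotic cost of choosing SA step sizes from noisy function values, for the gradient direction and under A1–A3. These values are enough to locate the global minimizer and to learn the best harmonic gain. They cannot improve on the constant of that gain, in any dimension. This applies to the gradient form of the scheme in [1] and to the variants proposed there. A rule that tunes itself at logarithmic cost must restart infinitely often, and the best such rule pays twice the optimal constant along a sparse sequence of times.

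The proofs use the independence of the two noise sequences, so they do not cover function values computed from the same sample as the gradient. It would be interesting to know how the factor two changes in that case, or when the variance of $\xi_k$ decreases with $k$. Quasi-Newton directions and a practical version of Algorithm 1 also remain open.

## References

[1] Kresoja, M., Lužanin, Z., Stojkovska, I.: Adaptive stochastic approximation algorithm, Numer. Algorithms 76, 917-937 (2017)

[2] Robbins, H., Monro, S.: A stochastic approximation method, Ann. Math. Stat. 22, 400-407 (1951)

[3] Fabian, V.: On asymptotic normality in stochastic approximation, Ann. Math. Stat. 39, 1327-1332 (1968)

[4] Pelletier, M.: On the almost sure asymptotic behaviour of stochastic algorithms, Stochastic Process. Appl. 78, 217-244 (1998)

[5] Kesten, H.: Accelerated stochastic approximation, Ann. Math. Stat. 29, 41-59 (1958)

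[6] Delyon, B., Juditsky, A.: Accelerated stochastic approximation, SIAM J. Optim. 3, 868-881 (1993)

[7] Venter, J. H.: An extension of the Robbins-Monro procedure, Ann. Math. Stat. 38, 181-190 (1967)

[8] Lai, T. L., Robbins, H.: Adaptive design and stochastic approximation, Ann. Stat. 7, 1196-1221 (1979)

[9] Wei, C. Z.: Multivariate adaptive stochastic approximation, Ann. Stat. 15, 1115-1130 (1987)

[10] Polyak, B. T., Juditsky, A. B.: Acceleration of stochastic approximation by averaging, SIAM J. Control Optim. 30, 838-855 (1992)

[11] Ge, R., Kakade, S. M., Kidambi, R., Netrapalli, P.: The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares, NeurIPS (2019), arXiv:1904.12838

[12] Nguyen, P. H., Nguyen, L. M., van Dijk, M.: Tight dimension independent lower bound on the expected convergence rate for diminishing step sizes in SGD, arXiv:1810.04723 (2018)

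[13] Li, R., Chen, K., Wang, T.: The exact time-uniform rate frontier for stochastic gradient descent on smooth convex objectives, arXiv:2609.08537 (2026)

[14] Grimmer, B., Shen, Q.: Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization, arXiv:2610.42048 (2026)

[15] Collins-Woodfin, E., Seroussi, I., García Malaxechebarría, B., Mackenzie, A. W., Paquette, E., Paquette, C.: The high line: exact risk and learning rate curves of stochastic adaptive learning rate algorithms, arXiv:2405.19585 (2024)

[16] Kabanov, Yu. M., Liptser, R. Sh., Shiryaev, A. N.: On the question of absolute continuity and singularity of probability measures, Math. USSR Sb. 33, 203-221 (1977)

[17] Jacobson, D. H.: Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games, IEEE Trans. Automat. Control 18, 124-131 (1973)

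[18] Lai, T. L., Robbins, H.: Asymptotically efficient adaptive allocation rules, Adv. Appl. Math. 6, 4-22 (1985)

[19] Robbins, H.: Some aspects of the sequential design of experiments, Bull. Amer. Math. Soc. 58, 527-535 (1952)
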